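# Reflective Hamiltonian Monte Carlo without Convexity: Nearly Linear Mixing Time and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflective Hamiltonian Monte Carlo (ReHMC) samples a density on a bounded set by letting trajectories bounce off the boundary. Lee, Park and Park (2026) bounded its mixing time on smooth convex supports by $O(d^2)$, with the other problem parameters held fixed. We show that the same algorithm, with a fixed step size, mixes from a warm start in $O(d\log d)$ iterations on any connected support with a $C^2$ boundary. The constant depends on the target only through its Poincaré constant, a gradient bound, and the width of a tubular neighborhood of the boundary. Neither the support nor the potential has to be convex. On convex supports the bound becomes $O(d)$ and does not involve curvature. The exponent is optimal: for every step size, some well-conditioned target on a smooth convex body requires $\Omega(d/\log^4 d)$ iterations. As an application, we obtain a sampler for the Stiefel manifold that needs no penalty and no thinning.

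## 1. Introduction

Hamiltonian Monte Carlo (HMC) proposes moves along approximate Hamiltonian trajectories and corrects them with a Metropolis step (Neal, 2011). When the target $\pi\propto e^{-U}$ lives on a bounded set $K\subset\mathbb R^d$, the trajectories must be kept inside $K$. Reflective HMC does this by specular reflection (Mohasel Afshar & Domke, 2015; Chalkis et al., 2023). For uniform targets it is a variant of the billiard walk (Gryazina & Polyak, 2014).

A basic question is how the number of iterations grows with $d$. Lee et al. (2026, Theorems 4.3 and 4.5) gave an $O(d^2)$ bound for convex $K$ of bounded curvature and $L$-smooth $U$, using a step size of order $1/d$. They reach nonconvex supports indirectly, by running the chain on a convex container with a penalized potential and discarding samples outside $K$. That guarantee depends on the penalty and on the probability of retaining a sample.

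Sharper results are known for related processes. Eberle & Lörler (2024) obtained rates of optimal order for exact continuous-time reflected dynamics with random refreshment, assuming a locally convex boundary; see also Du et al. (2026). Liu et al. (2026) used these rates to sample convex bodies with membership queries. For nonconvex bodies, Vempala & Wibisono (2026) analyzed a different sampler under isoperimetry and a volume growth condition. These results do not cover the Metropolized fixed-step chain.

In this paper, we show that the worst-case order for this chain is $d$, and that convexity is not needed to attain it. Let $C_{\rm P}$ be the Poincaré constant of $\pi$, let $G$ bound $|\nabla U|$, and let $\rho$ be the width of a tubular neighborhood of $\partial K$. Up to logarithmic factors, ReHMC run directly on $K$ mixes in

$$
1+d\,C_{\rm P}\,(G^2+\rho^{-2})
$$

iterations, with a step size of order $1/G$. The gradient need not be Lipschitz. We also prove a lower bound of order $d/\log^4d$ that holds for every step size, within the strongly log-concave class of Lee et al. (2026).

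As an application, we sample from the Stiefel manifold by running ReHMC in a nonconvex tube around it. Every iterate yields a point of the manifold.

Section 2 recalls the algorithm. Section 3 compares it with a reflected diffusion, and Section 4 states the mixing bounds. Section 5 treats the Stiefel manifold, and Section 6 discusses limitations.

## 2. Reflective Hamiltonian Monte Carlo

Throughout, $d\ge2$ and $\gamma$ is the standard Gaussian density. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve only universal constants.

**Billiard flow.** Let $\Phi_t(x,w)$ be the position and velocity at time $t$ of a particle that starts at $x$ with velocity $w$, moves in straight lines, and is reflected by $w\mapsto w-2(w\cdot n)n$ at $\partial K$. Here $n$ is the outward unit normal. Denote the position by $X_t(x,w)$.

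We use the standard properties of this flow (Cornfeld et al., 1982, Chapter 6). Almost every trajectory has finitely many reflections in bounded time, all transversal. The flow is reversible and preserves speed. It also preserves Lebesgue measure in $x$ times any rotation-invariant measure in $w$. A $C^2$ boundary suffices for these facts: the collision map is then $C^1$ at transversal hits and preserves the flux measure, and Poincaré recurrence excludes accumulating reflections. Finally, $X_t(x,sw)=X_{st}(x,w)$ for $s>0$.

**Metropolized update.** We study the chain analyzed by Lee et al. (2026), which takes one leapfrog step per iteration. As in their proofs, the mass matrix is the identity.

> **Algorithm 1** (ReHMC update from $x$ with step size $\eta$)
> 1. Draw $v\sim\mathcal N(0,I)$ and set $w=v-\frac\eta2\nabla U(x)$.
> 2. Set $(x',w')=\Phi_\eta(x,w)$ and $v'=w'-\frac\eta2\nabla U(x')$.
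> 3. Move to $x'$ with probability $1\wedge e^{-\Delta H}$, where $\Delta H=U(x')-U(x)+\frac12(|v'|^2-|v|^2)$. Otherwise stay at $x$.

**Dirichlet form.** Let $\mathcal T$ be the kernel of Algorithm 1. In stationarity, accepted proposals are described by the sub-probability measure

$$
\nu(dx,dw)=\min\Big\{\pi(x)\gamma\big(w+\tfrac\eta2\nabla U(x)\big),\ \pi(x')\gamma\big(w'-\tfrac\eta2\nabla U(x')\big)\Big\}\,dx\,dw. \tag{1}
$$

This measure is invariant under the involution $(x,w)\mapsto(x',-w')$. Hence $\mathcal T$ is reversible, with Dirichlet form

$$
\mathcal E(f):=\langle f,(I-\mathcal T)f\rangle=\frac12\int\big(f(x')-f(x)\big)^2\,d\nu .
$$

## 3. A Diffusion Comparison for General Bounded Supports

**Assumptions.** The target is $\pi(x)\propto e^{-U(x)}\mathbf 1\{x\in K\}$, and we assume the following.

(B1) **(Tubular neighborhood).** $K$ is the closure of a bounded connected open set with $C^2$ boundary. For some $\rho>0$, the map $(p,s)\mapsto p+s\,n(p)$ is a $C^1$ diffeomorphism from $\partial K\times(-\rho,\rho)$ onto $\{x:\operatorname{dist}(x,\partial K)<\rho\}$.

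(B2) **(Bounded gradient).** $U\in C^1(K)$ and $|\nabla U|\le G$ on $K$, for some $G>0$.

Under (B1), the principal curvatures lie in $[-1/\rho,1/\rho]$; we take them to be positive for a ball. Let $\kappa_-\in[0,1/\rho]$ be the smallest nonnegative number such that all of them are at least $-\kappa_-$. Thus $\kappa_-=0$ for convex $K$.

These are assumptions (A1)–(A2) of Lee et al. (2026) without convexity and without $L$-smoothness. If $K$ is convex with curvatures at most $\bar\kappa$, Blaschke's rolling theorem gives (B1) with $\rho=1/\bar\kappa$.

**Comparison with the reflected diffusion.** For $\lambda>0$, define

$$
\mathcal R_\lambda(f):=\min_{\phi\in H^1(K)}\Big\{\|f-\phi\|^2+\lambda^{-1}\|\nabla\phi\|^2\Big\}. \tag{2}
$$

This is the Dirichlet form of the reflected Langevin diffusion run for an exponential time of mean $1/\lambda$. Set $\theta=0$ if $3\eta G\sqrt d\le1$, and $\theta=\exp\{-1/(72\eta^2G^2)\}$ otherwise.

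**Proposition 3.1** (Comparison of Dirichlet forms). *Assume (B1)–(B2), and let $f$ be bounded and measurable.*

*(a) If $\eta G\le1$ and $\lambda=d(\eta^{-2}+\kappa_-/\rho)$, then $\mathcal R_\lambda(f)\lesssim\mathcal E(f)+\theta\|f\|_\infty^2$.*

*(b) If $K$ is convex, $3\eta G\sqrt d\le1$ and $\lambda=1/(d\eta^2)$, then $\mathcal R_\lambda(f)\lesssim d\,\mathcal E(f)$.*

*(c) If $\nabla U$ is $L$-Lipschitz, $\eta\le c\,\big(G^{-1}\wedge(Ld)^{-1/2}\wedge\rho/d\big)$ and $\lambda=\eta^{-2}$, then $\mathcal R_\lambda(f)\lesssim\mathcal E(f)$.*

The proof is in Appendix A. Parts (a) and (b) place no restriction on the number of reflections in a step.

## 4. Mixing Analysis

We now state the upper and lower bounds. They are proved in Appendix B.

**Proof strategy and relation to prior work.** Lee et al. (2026) compare transition kernels from nearby points. Their argument needs repeated reflections to be rare, which forces $\eta\lesssim1/d$.

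We use the randomness of the speed instead. Two proposals with the same direction and slightly different speeds lie on one billiard trajectory, however often it is reflected. Their endpoints are joined by a short flight, so $\mathcal E$ controls the increments of $f$ over all short flights. A Neumann problem then converts these increments into $\mathcal R_\lambda(f)$. On a nonconvex support this conversion works for flight times up to about $\rho/\sqrt d$, which is what the speed fluctuations provide when $\eta\asymp\rho$.

Several ingredients are borrowed. Testing against $v\cdot\nabla g$, where $g$ solves an elliptic equation, comes from hypocoercivity (Dolbeault et al., 2015; Cao et al., 2023). Eberle & Lörler (2024) combined it with the Reilly formula on convex domains, and Kook & Vempala (2026) used a related dual certificate for hit-and-run. Absorbing the boundary term by a trace inequality is a classical elliptic technique (Grisvard, 1985). The passage to mixing times follows the weak Poincaré and spectral profile methods (Andrieu et al., 2022; Goel et al., 2006). The lower bound uses resonance, a known weakness of fixed-time HMC (Mackenzie, 1989; Bou-Rabee & Sanz-Serna, 2017), which here is created by the boundary.

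**Mixing time.** Let $\mathcal P=(I+\mathcal T)/2$. For $\varepsilon\in(0,1/2)$, let $k_*$ be the least $k$ with $\|\pi_0\mathcal P^k-\pi\|_{\rm TV}\le\varepsilon$. Running $\mathcal P^k$ means running Algorithm 1 a $\mathrm{Binomial}(k,1/2)$ number of times.

Lee et al. (2026) use the Cesàro average $\bar{\mathcal T}_k=k^{-1}\sum_{i<k}\mathcal T^i$. Shifting this average by $j$ steps changes it by at most $j/k$ in total variation. Hence $\|\pi_0\bar{\mathcal T}_k-\pi\|_{\rm TV}\le\varepsilon+k_*/(2k)$, and our bounds transfer to that average at any fixed accuracy.

**Functional inequalities and warmness.** Let $C_{\rm P}$ and $C_{\rm LS}$ be constants such that, for all $\phi\in H^1(K)$,

$$
\operatorname{Var}_\pi\phi\le C_{\rm P}\|\nabla\phi\|^2,\qquad \operatorname{Ent}_\pi(\phi^2)\le2C_{\rm LS}\|\nabla\phi\|^2 .
$$

One may always take $C_{\rm P}=C_{\rm LS}$. If $K$ is convex and $U$ is $m$-strongly convex, one may take $C_{\rm LS}=1/m$ (Bakry et al., 2014).

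**Definition 4.1** (Warmness). The initial law $\pi_0$ is *$\beta$-warm* if $\pi_0\le\beta\pi$.

**General case.** Our main result needs no convexity of either kind.

**Theorem 4.2** (General supports). *Assume (B1)–(B2), let $\pi_0$ be $\beta$-warm, and put*

$$
\Lambda:=d\ \wedge\ \log\frac{d\beta\,\{1+C_{\rm P}(G^2+\kappa_-/\rho)\}}{\varepsilon}.
$$

*There is a universal $c>0$ such that, for every $\eta\le c/(G\sqrt\Lambda)$,*

$$
k_*\ \lesssim\ \Big[1+d\,C_{\rm P}\Big(\frac1{\eta^2}+\frac{\kappa_-}{\rho}\Big)\Big]\log\frac\beta\varepsilon .
$$

The largest admissible step gives

$$
k_*\ \lesssim\ \big[1+d\,C_{\rm P}\,(G^2\Lambda+\rho^{-2})\big]\log(\beta/\varepsilon), \tag{3}
$$

which is $O(d\log d)$ when the other parameters are fixed.

**Convex supports and strongly log-concave targets.** With shorter steps, the step size can be chosen independently of $\beta$ and $\varepsilon$.

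**Theorem 4.3** (Shorter steps). *Assume (B1)–(B2), let $\pi_0$ be $\beta$-warm, and suppose one of the following holds.*

*(i) $K$ is convex and $\eta\le1/(3G\sqrt d)$. Put $A=d$.*

*(ii) $\nabla U$ is $L$-Lipschitz and $\eta\le c\,\big(G^{-1}\wedge(Ld)^{-1/2}\wedge\rho/d\big)$. Put $A=1$.*

*Then*

$$
k_*\lesssim\Big(A+\frac{C_{\rm P}}{\eta^2}\Big)\log\frac\beta\varepsilon
\qquad\text{and}\qquad
k_*\lesssim A\log\frac\beta\varepsilon+\frac{C_{\rm LS}}{\eta^2}\log\frac{\log(e\beta)}\varepsilon .
$$

To compare with Theorem 4.3 of Lee et al. (2026), let $K$ be convex with diameter at most $2R$, and let $U$ be $L$-smooth. A log-concave law on a convex set of diameter $D$ has Poincaré constant at most $D^2/9$ (Payne & Weinberger, 1960; Ferone et al., 2012). The potential $U$ has oscillation at most $2RG$. It also becomes convex after adding $L|x-x_0|^2/2$ with $x_0\in K$, a function of oscillation at most $2LR^2$. The Holley–Stroock perturbation principle therefore allows $C_{\rm P}=R^2e^{2(RG\wedge LR^2)}$, and part (i) gives

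$$
k_*\ \lesssim\ d\,\big(1+R^2G^2e^{2(RG\wedge LR^2)}\big)\log(\beta/\varepsilon).
$$

Their bound is quadratic in $d$ and carries the factor $e^{8RG+(8L+2)R^2}$. Their truncated Gaussian initialization has dimension-free $\beta$ (their Lemma 4.4), so from the same start we obtain $O(d)$.

If $U$ is moreover $m$-strongly convex, the two parts give, respectively,

$$
k_*\lesssim d\log\frac\beta\varepsilon+\frac{G^2d}{m}\log\frac{\log(e\beta)}\varepsilon,
\qquad
k_*\lesssim\log\frac\beta\varepsilon+\frac{G^2+Ld+\bar\kappa^2d^2}{m}\log\frac{\log(e\beta)}\varepsilon .
$$

The leading factor in their Theorem 4.5 is at least of order $(G^2d+Ld^2+\bar\kappa^2d^2)/m$, although that statement has no additive $\log\beta$ term. The second bound is useful when $G$ grows with $d$. For a standard Gaussian restricted to the ball of radius $\sqrt d$, it reduces the leading factor from $d^2$ to $d$.

**Lower bound.** No choice of a fixed step size improves the exponent.

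**Theorem 4.4** (Lower bound for every step size). *There are universal $c,d_0>0$ with the following property. For every $d\ge d_0$ and $\eta>0$, there exist*

- *a convex body $K\subset\mathbb R^d$ with $C^2$ boundary, diameter at most $6$ and principal curvatures at most $42$,*
- *a potential with $I\preceq\nabla^2U\preceq3I$ and $|\nabla U|\le4$ on $K$, and*
- *a $2$-warm initial law $\pi_0$,*

*such that $\|\pi_0\mathcal Q-\pi\|_{\rm TV}\ge1/4$ for every mixture $\mathcal Q$ of the kernels $\mathcal T^j$ with $0\le j\le c\,d/\log^4d$.*

This covers the plain, lazy and Cesàro-averaged chains. On the same class, Theorem 4.3(i) with $\eta=1/(12\sqrt d)$ gives $k_*=O(d)$ at fixed accuracy. The best worst-case mixing time over fixed step sizes is therefore of order $d$, up to logarithms.

*Remark 4.5.* The experiment in Appendix E of Lee et al. (2026) shows quadratic growth. It sets $\eta=0.3/d$, so it does not probe the larger steps used here.

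## 5. ReHMC for Densities Supported on the Stiefel Manifold

Let $V_{r,u}=\{\Gamma\in\mathbb R^{r\times u}:\Gamma^\top\Gamma=I\}$ with $r>u$, equipped with the Frobenius metric. Let $\pi_V\propto e^{-W}$ be a density with respect to its invariant measure. Suppose that $W$ is $C^1$ with gradient bounded by $G_V>0$, and that $\pi_V$ has Poincaré constant $C_V$.

Following the polar expansion of Jauch et al. (2021), write a full-rank matrix as $B=\Gamma(B)S(B)$ with $S(B)=(B^\top B)^{1/2}$. Lee et al. (2026) bound $S$ away from singular matrices and handle the resulting nonconvex support by a penalty and thinning. We take

$$
K:=\{B\in\mathbb R^{r\times u}:|S(B)-I|\le1/2\},\qquad U(B):=W(\Gamma(B)),
$$

and reflect at the boundary of $K$ itself.

**Corollary 5.1.** *If $B\sim\pi$, then $\Gamma(B)\sim\pi_V$. Assumptions (B1)–(B2) hold with $\rho=1/2$ and $G=2G_V$, and one may take $C_{\rm P}=4(1+C_V)$. Hence, from a $\beta$-warm start and with the step size used in (3), the polar factor of the lazy chain is within $\varepsilon$ of $\pi_V$ in total variation after*

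$$
O\big(ru\,(1+C_V)(1+G_V^2\Lambda)\log(\beta/\varepsilon)\big)
$$

*iterations.*

## 6. Conclusions

Fixed-step ReHMC has a worst-case mixing time that is linear in the dimension, up to logarithms, and it attains this rate on nonconvex supports without a container.

There are three limitations. First, we count iterations, and hence gradient evaluations, rather than reflections. Longer steps involve more reflections, and we claim no saving in those. Second, the nearly linear bound on nonconvex supports is a warm-start result, since (3) grows like $\log^2\beta$ until $\Lambda$ reaches $d$. Third, the hard target in Theorem 4.4 depends on $\eta$, so the theorem does not rule out gains from tuning the step to one particular target.

## Organization of the Appendix

Appendix A proves Proposition 3.1. Appendix B proves the upper bounds, the lower bound and Corollary 5.1, in that order.

## A. Details of the Diffusion Comparison

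Let $b$ be the signed distance to $\partial K$, negative inside $K$. By (B1), $b$ is $C^2$ on $\{|b|<\rho\}$. Its Hessian annihilates $\nabla b$ and has remaining eigenvalues $\kappa_i/(1+b\kappa_i)$, where the $\kappa_i$ are the principal curvatures at the nearest boundary point (Gilbarg & Trudinger, 2001, Section 14.6). Thus $\|\nabla^2b\|_{\rm op}\le2/\rho$ on $\{|b|\le\rho/2\}$. The field $N:=(1+2b/\rho)_+^2\nabla b$ is $C^1$ on $K$ and satisfies

$$
N=n\text{ on }\partial K,\qquad|N|\le1,\qquad\|\nabla N\|_{\rm op}\le4/\rho. \tag{4}
$$

Let $\sigma$ be the uniform law on the sphere of radius $\sqrt d$, and put $\mu=\pi\otimes\sigma$. For a unit vector $e$ and a matrix $M$,

$$
\int vv^\top d\sigma=I,\qquad\sigma(|v\cdot e|>s)\le2\exp(-s^2/2),\qquad\int(v^\top Mv)^2d\sigma\le(\operatorname{tr}M)^2+2|M|^2. \tag{5}
$$

Fix a bounded $f$, and write

$$
f_t(x,v):=f(X_t(x,v)),\qquad D_t:=\int(f_t-f_0)^2\,d\mu .
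$$

Parts (a) and (b) follow from two lemmas.

**Lemma A.1** (Long flights control short flights). *Let $\eta G\le1$, $\delta=\eta/\sqrt d$ and $E=\mathcal E(f)+\theta\|f\|_\infty^2$. Then*

$$
\sup_{0\le t\le\delta}D_t\lesssim E,\qquad D_\eta\lesssim E,\qquad\sup_{0\le t\le\eta}D_t\lesssim dE .
$$

**Lemma A.2** (Flights control the diffusion). *For $\tau>0$ and $\lambda\ge G^2+d\kappa_-/\rho$,*

$$
\mathcal R_\lambda(f)\lesssim\frac{D_\tau}{\lambda\tau^2}+\sup_{0\le t\le\tau}D_t .
$$

*Proof of Proposition 3.1(a) and (b).* In both parts, $\lambda$ meets the condition of Lemma A.2. For (a), take $\tau=\delta$, so that $\lambda\tau^2\ge1$. For (b), take $\tau=\eta$, so that $\lambda\tau^2=1/d$. Then apply Lemma A.1. $\square$

### A.1. Proof of Lemma A.1

*Step 1: Approximate invariance of $\mu$.* Put $T=3\eta$, $a(x,v)=v\cdot\nabla U(x)$ and $I_t=\int_0^t|a|\circ\Phi_s\,ds$. Since $|U(X_t)-U(x)|\le I_t$, we have $\pi(x)\le e\,\pi(X_t)$ on $\{I_t\le1\}$. Invariance of $dx\otimes\sigma$ then gives, for all $F\ge0$,

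$$
\int_{\{I_t\le1\}}F\circ\Phi_t\,d\mu\le e\int F\,d\mu. \tag{6}
$$

If $I_T>1$, integrating up to the time at which $I_s$ reaches $1$ shows that

$$
\int_0^T\Big(|a|\circ\Phi_s-\frac1{2T}\Big)_+\mathbf 1\{I_s\le1\}\,ds\ge\frac12 .
$$

By Markov's inequality, (6) and (5),

$$
\mu(I_T>1)\le4eT\int_{1/(2T)}^\infty e^{-s^2/(2G^2)}\,ds\lesssim e^{-1/(8T^2G^2)}.
$$

If $3\eta G\sqrt d\le1$, then $I_T\le1$ and $\eta|a|\le1$ everywhere. So in all cases, using (5) and (6) once more, the event

$$
\mathcal G_t:=\{I_T\le1,\ \eta|a|\le1,\ \eta|a|\circ\Phi_t\le1\}
$$

satisfies $\mu(\mathcal G_t^c)\lesssim\theta$ for $0\le t\le T$. Applying (6) to $F=(f_t-f_0)^2$ also gives

$$
\int(f_{s+t}-f_s)^2d\mu\le eD_t+C\theta\|f\|_\infty^2\qquad(0\le s\le T,\ t\ge0). \tag{7}
$$

*Step 2: Random speed as random flight time.* In (1), write $w=(t/\eta)v$ with $|v|=\sqrt d$ and $t=\delta|w|$. Then $x'=X_t(x,v)$. Under $\gamma(w)\,dw$, the variables $v$ and $t$ are independent and $v\sim\sigma$.

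The density of $|w|$ is at least $c$ on $[\sqrt d,\sqrt d+2]$. Indeed, Stirling's formula gives this at $\sqrt d$, and the logarithmic derivative is at least $-4$ on that interval. So $t$ has density at least $c/\delta$ on $[\eta,\eta+2\delta]\subset[0,T]$.

The density of $\nu$ relative to $\pi(x)\gamma(w)$ is the smaller of

$$
\exp\Big\{-\frac t2a-\frac{\eta^2}8|\nabla U(x)|^2\Big\}
\quad\text{and}\quad
\exp\Big\{U(x)-U(X_t)+\frac t2\,a\circ\Phi_t-\frac{\eta^2}8|\nabla U(X_t)|^2\Big\}.
$$

For $t\le T$, both are at least $e^{-3}$ on $\mathcal G_t$. Therefore

$$
\frac1\delta\int_\eta^{\eta+2\delta}D_t\,dt\lesssim E. \tag{8}
$$

*Step 3: Differences of flights.* Let $s\in[0,\delta]$ and $t\in[\eta,\eta+\delta]$. Since $f_s-f_0=(f_{s+t}-f_0)-(f_{s+t}-f_s)$, (7) gives

$$
D_s\le2D_{s+t}+2eD_t+C\theta\|f\|_\infty^2 .
$$

Averaging over $t$ and using (8) proves the first claim.

In the same way, $D_\eta\le2D_{\eta+s}+2eD_s+C\theta\|f\|_\infty^2$. Averaging over $s\in[0,\delta]$ proves the second claim.

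For $t\le\eta$, split $[0,t]$ into $j=\lceil\sqrt d\rceil$ equal intervals. Cauchy–Schwarz and (7) give $D_t\le j^2(eD_{t/j}+C\theta\|f\|_\infty^2)\lesssim dE$. $\square$

### A.2. Proof of Lemma A.2

*Step 1: The Neumann problem.* The minimizer in (2) is $\lambda g$, where $g$ is the weak solution of

$$
\lambda g-\Delta g+\nabla U\cdot\nabla g=f\ \text{ in }K,\qquad\partial_ng=0\ \text{ on }\partial K .
$$

Since $\Delta g\in L^2$ and $\partial K$ is $C^2$, we have $g\in H^2(K)$ (Brezis, 2011, Theorem 9.26). Put

$$
h=f-\lambda g,\qquad q=\nabla U\cdot\nabla g,\qquad P_1=\|\nabla g\|,\qquad P_2=\|\nabla^2g\|.
$$

Then $\Delta g=q-h$ and $\operatorname{div}(\pi\nabla g)=-\pi h$. Since $\langle g,h\rangle=P_1^2$,

$$
\mathcal R:=\mathcal R_\lambda(f)=\|h\|^2+\lambda P_1^2=\langle f,h\rangle. \tag{9}
$$

*Step 2: The Hessian bound.* Every $\zeta\in H^1(K;\mathbb R^d)$ with $\zeta\cdot n=0$ on $\partial K$ satisfies

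$$
\int_K\big\{(\operatorname{div}\zeta)^2-\operatorname{tr}[(\nabla\zeta)^2]\big\}\,dx=\int_{\partial K}\mathrm{II}(\zeta,\zeta)\ \ge\ -\kappa_-\int_{\partial K}|\zeta|^2,
$$

where $\mathrm{II}$ is the second fundamental form (Grisvard, 1985, Theorem 3.1.1.1). For $\zeta=\pi^{1/2}\nabla g$, the integrand on the left equals

$$
\pi\,\big\{h^2-hq-|\nabla^2g|^2+\nabla U^\top\nabla^2g\,\nabla g\big\}.
$$

The divergence theorem for $\pi|\nabla g|^2N$, together with (4), gives

$$
\int_{\partial K}|\zeta|^2\le(4d/\rho+G)P_1^2+2P_1P_2 .
$$

Combining these,

$$
P_2^2\le\|h\|^2+G\|h\|P_1+GP_1P_2+\kappa_-\big\{(4d/\rho+G)P_1^2+2P_1P_2\big\}.
$$

Young's inequality and $\kappa_-^2\le d\kappa_-/\rho$ yield

$$
P_2^2\lesssim\|h\|^2+(G^2+d\kappa_-/\rho)P_1^2\le\mathcal R. \tag{10}
$$

*Step 3: Transport along the billiard.* For $\xi\in H^1(K;\mathbb R^d)$ with $\xi\cdot n=0$ on $\partial K$, put $\Psi=v\cdot\xi(x)$ and $\dot\Psi=v^\top\nabla\xi(x)\,v$. We claim that

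$$
\Psi-\Psi\circ\Phi_{-\tau}=\int_0^\tau\dot\Psi\circ\Phi_{-t}\,dt\qquad\text{in }L^2(dx\otimes\sigma). \tag{11}
$$

For $\xi\in C^1(K)$, this is the fundamental theorem of calculus: a reflection changes $v$ by a multiple of $n$, so $\Psi$ does not jump.

For general $\xi$, choose smooth $\xi_j\to\xi$ in $H^1$. The function $\xi\cdot N$ has zero trace, so there are smooth $\varphi_j$, compactly supported in the interior, with $\varphi_j\to\xi\cdot N$ in $H^1$. The $C^1$ fields $\xi_j-(\xi_j\cdot N-\varphi_j)N$ are tangent to $\partial K$ and converge to $\xi$ in $H^1$. Since the flow preserves $dx\otimes\sigma$, (11) passes to the limit.

Now take $\xi=\pi\nabla g$. Multiply (11) by $f_0$, integrate against $dx\otimes\sigma$, and change variables along the flow. This gives $\int(f_0-f_\tau)\Psi=\int_0^\tau\!\int f_t\dot\Psi\,dt$. By (5) and (9), $\int f_0\dot\Psi=\int_Kf\operatorname{div}\xi\,dx=-\mathcal R$. Hence

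$$
\tau\mathcal R=\int(f_\tau-f_0)\,(v\cdot\nabla g)\,d\mu+\int_0^\tau\!\!\int(f_t-f_0)\,v^\top Mv\,d\mu\,dt, \tag{12}
$$

where $M=\nabla^2g-\nabla g\,\nabla U^\top$ has trace $-h$. By (5), (9) and (10),

$$
\int(v\cdot\nabla g)^2d\mu=P_1^2\le\mathcal R/\lambda,\qquad
\int(v^\top Mv)^2d\mu\le\|h\|^2+4P_2^2+4G^2P_1^2\lesssim\mathcal R .
$$

Cauchy–Schwarz in (12) gives $\sqrt{\mathcal R}\lesssim\sqrt{D_\tau/(\lambda\tau^2)}+\sup_{t\le\tau}\sqrt{D_t}$. $\square$

### A.3. Proof of Proposition 3.1(c)

We build a competitor for (2) from proposals that do not meet the boundary. Let $\psi(s)=1\wedge(1-s)_+$. For $x$ in the interior of $K$, define

$$
\chi(x,v)=\psi\big(|v|-10\sqrt d\big)\,\psi\big(v\cdot N(x)+8|N(x)|\big).
$$

It vanishes outside $\mathcal S_x=\{v:|v|\le10\sqrt d+1,\ v\cdot N(x)+8|N(x)|\le1\}$.

Write $N(x)=|N(x)|e_x$ with $|e_x|=1$. Then $\chi=1$ whenever $v\cdot e_x\in[-9,-8]$ and the orthogonal component of $v$ has squared norm at most $19d$. So $Z(x):=\int\chi(x,v)\gamma(v)\,dv$ is bounded below by a universal constant.

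*Step 1: Momenta in $\mathcal S_x$ are accepted with probability at least $1/e$.* Let $v\in\mathcal S_x$ and $w=v-\frac\eta2\nabla U(x)$. For small $c$, we have $|w|\le12\sqrt d$ and $\eta|w|\le\rho/4$. If $b(x)<-\rho/4$, the segment from $x$ to $y=x+\eta w$ stays in the interior.

Otherwise $|N(x)|\ge1/4$, so $v\cdot\nabla b(x)\le-4$ and $w\cdot\nabla b(x)\le-3$. The segment lies in $\{|b|\le\rho/2\}$, and

$$
b(x+tw)\le b(x)-3t+144\,t^2d/\rho<0\qquad(0\le t\le\eta).
$$

In both cases there is no reflection. Therefore

$$
\Delta H=U(y)-U(x)-\tfrac12\big(\nabla U(x)+\nabla U(y)\big)\cdot(y-x)+\tfrac{\eta^2}8\big(|\nabla U(y)|^2-|\nabla U(x)|^2\big),
$$

which is at most $\frac L2|y-x|^2+\eta^2G^2/8\le1$. It follows that

$$
Q(x):=\int_{\mathcal S_x}\big(f(y)-f(x)\big)^2\gamma(v)\,dv\qquad\text{satisfies}\qquad\int Q\,d\pi\le2e\,\mathcal E(f).
$$

*Step 2: Smoothing.* Put $k(x,y)=\eta^{-d}\gamma(v)\chi(x,v)$, evaluated at $v=(y-x)/\eta+\frac\eta2\nabla U(x)$. Let $\phi(x)=Z(x)^{-1}\int k(x,y)f(y)\,dy$. This function is locally Lipschitz, and $|\phi-f|^2\lesssim Q$ by Jensen's inequality.

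For almost every $x$ and each unit vector $z$, we have $\partial_zv=-z'/\eta$, where $z'=z-\frac{\eta^2}2\nabla^2U(x)z$ has norm at most $2$. Using (4) and $\eta\sqrt d\le\rho$,

$$
|\partial_zk(x,y)|\lesssim\eta^{-1}(1+|v\cdot z'|)\,\eta^{-d}\gamma(v)\,\mathbf 1\{v\in\mathcal S_x\}.
$$

Since $\partial_z\phi=Z^{-1}\int\partial_zk(x,y)\,(f(y)-\phi(x))\,dy$, Cauchy–Schwarz gives $\eta^2|\nabla\phi|^2\lesssim Q$. Thus $\mathcal R_{\eta^{-2}}(f)\lesssim\int Q\,d\pi\lesssim\mathcal E(f)$. $\square$

## B. Proof of Theorems

**Lemma B.1** (From comparison to mixing). *Let $\pi_0$ be $\beta$-warm. Suppose that $A\ge1$ and $\mathcal R_\lambda(f)\le A\{\mathcal E(f)+\theta\|f\|_\infty^2\}$ for all bounded $f$. With $n_*=A(1+\lambda C_{\rm P})$,*

$$
4\|\pi_0\mathcal P^k-\pi\|_{\rm TV}^2\le\beta e^{-k/(2n_*)}+n_*\theta\beta^2. \tag{13}
$$

*If $\theta=0$, then also*

$$
k_*\lesssim A\log\frac\beta\varepsilon+A\lambda C_{\rm LS}\log\frac{\log(e\beta)}\varepsilon. \tag{14}
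$$

*Proof.* Let $p_k$ be the density of $\pi_0\mathcal P^k$ with respect to $\pi$. By reversibility, $p_{k+1}=\mathcal Pp_k$ and $0\le p_k\le\beta$. Since $0\preceq\mathcal P\preceq I$,

$$
\|p_k\|^2-\|p_{k+1}\|^2\ge\tfrac12\mathcal E(p_k). \tag{15}
$$

If $\phi$ is the minimizer in (2), then

$$
\sqrt{\operatorname{Var}_\pi f}\le\|f-\phi\|+\sqrt{C_{\rm P}}\,\|\nabla\phi\|\le\sqrt{(1+\lambda C_{\rm P})\mathcal R_\lambda(f)} .
$$

Hence

$$
\operatorname{Var}_\pi p_{k+1}\le\Big(1-\frac1{2n_*}\Big)\operatorname{Var}_\pi p_k+\frac{\theta\beta^2}2. \tag{16}
$$

Iterating proves (13), because $\operatorname{Var}_\pi p_0\le\beta$ and the left side of (13) is at most $\operatorname{Var}_\pi p_k$.

Now let $\theta=0$, and suppose that $M_k:=\|p_k\|^2\ge16$. The unique minimizer $\phi$ for $f=p_k$ is nonnegative, as comparison with $|\phi|$ shows. It has mean one, as adding constants shows.

Either $\|p_k-\phi\|^2\ge M_k/4$ or $\|\phi\|^2\ge M_k/4$. In the second case, Jensen's inequality under the law $\phi^2\pi/\|\phi\|^2$ gives

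$$
2C_{\rm LS}\|\nabla\phi\|^2\ge\operatorname{Ent}_\pi(\phi^2)\ge\|\phi\|^2\log\|\phi\|^2\ge\tfrac18M_k\log M_k .
$$

In both cases $\mathcal R_\lambda(p_k)\ge\frac{M_k}{16}\big(1\wedge\frac{\log M_k}{\lambda C_{\rm LS}}\big)$, so (15) implies

$$
\log M_{k+1}\le\log M_k-\frac1{32A}\Big(1\wedge\frac{\log M_k}{\lambda C_{\rm LS}}\Big).
$$

Since $M_0\le\beta$, we reach $M_k\le16$ within $O(1+A\log\beta+A\lambda C_{\rm LS}\log\log(e\beta))$ steps. From then on, apply (16) with $C_{\rm P}=C_{\rm LS}$. This proves (14). $\square$

### B.1. Proof of Theorem 4.2

Since $\Lambda\ge1$, we have $\eta G\le1$. By Proposition 3.1(a), (13) holds with

$$
n_*=C\big[1+dC_{\rm P}(\eta^{-2}+\kappa_-/\rho)\big].
$$

It suffices to show that $n_*\theta\beta^2\le\varepsilon^2$. If $\Lambda=d$, then $\theta=0$ for $c\le1/3$. Otherwise, put $y=(\eta G)^{-2}\ge\Lambda/c^2$. Then $n_*\le Cy\,d\{1+C_{\rm P}(G^2+\kappa_-/\rho)\}$, and so

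$$
n_*\theta\beta^2/\varepsilon^2\le Cy\,e^{-y/72}e^{2\Lambda}\le1
$$

when $c$ is small enough. $\square$

### B.2. Proof of Theorem 4.3

Apply Lemma B.1 with $\theta=0$, using Proposition 3.1(b) in case (i) and Proposition 3.1(c) in case (ii). In both cases the comparison constant is $CA$ and $A\lambda=\eta^{-2}$. $\square$

### B.3. Proof of Theorem 4.4

Put $\ell=\log d$. It suffices to find a target in the stated class and a function $\phi$ with

$$
|\phi|\le1,\qquad\int\phi\,d\pi=0,\qquad\|\phi\|^2\ge\tfrac34,\qquad\mathcal E(\phi)\lesssim\ell^4/d. \tag{17}
$$

Indeed, $\pi_0=(1+\phi)\pi$ is then $2$-warm. Since $1-z^j\le j(1-z)$ on $[-1,1]$, the spectral theorem gives

$$
\int\phi\,d(\pi_0\mathcal T^j)=\langle\phi,\mathcal T^j\phi\rangle\ge\tfrac34-j\,\mathcal E(\phi)\ge\tfrac12\qquad(j\le cd/\ell^4).
$$

This bound passes to mixtures, and it forces a total variation distance of at least $1/4$.

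We split at $\eta=A_0\sqrt\ell$, where $A_0$ is a large universal constant fixed in the first case. Throughout, $d$ is large.

**Large steps are rejected ($\eta\ge A_0\sqrt\ell$).** Let $K$ be the unit ball and $M=\operatorname{diag}(1,-1,1,-1,\dots)$. Take

$$
U(x)=x_1+\tfrac12x^\top Mx+|x|^2 .
$$

Then $I\preceq\nabla^2U\preceq3I$ and $|\nabla U|\le4$.

The billiard in a ball conserves the angular momentum $J=wx^\top-xw^\top$. Consequently $Q(x,w):=(Je_1)^\top MJ^2e_1$, which is cubic in $J$, changes sign under $(x,w)\mapsto(x',-w')$. This involution preserves $\nu$, so the total mass of $\nu$ is at most $2\nu(Q\ge0)$. We show that $\nu(Q\ge0)\le d^{-2}$.

Let $(x,v)\sim\pi\otimes\gamma$ and $w=v-\frac\eta2\nabla U(x)$. The law of $(x,w)$ dominates $\nu$. Write $\hat x=x/|x|$ and $\zeta=\sqrt{\ell/d}$. The law $\pi$ is at most a constant times the uniform law, and $|\operatorname{tr}M|\le1$. Gaussian and spherical concentration therefore show that, with probability at least $1-d^{-2}$,

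$$
\begin{gathered}
|x|\ge\tfrac12,\qquad|\hat x_1|+|\hat x^\top M\hat x|\le C\zeta,\qquad\tfrac12\sqrt d\le|v|\le2\sqrt d,\\
|v_1|+|v\cdot\hat x|+|v^\top M\hat x|\le C\sqrt\ell,\qquad|v^\top Mv|\le Cd\zeta .
\end{gathered}
$$

We work on this event. The constants here and below do not depend on $A_0$.

The component of $w$ orthogonal to $x$ is

$$
p=v-\tfrac\eta2\big(e_1+|x|M\hat x\big)-\alpha\hat x,\qquad\text{where }|\alpha|\le C\eta(A_0^{-1}+\zeta).
$$

Up to errors of size $C\eta(A_0^{-1}+\zeta)$, we have $p_1=-\eta/2$ and $p^\top M\hat x=-\eta|x|/2$. For large $A_0$ and $d$, it follows that

$$
-p_1\asymp\eta,\qquad-p^\top M\hat x\asymp\eta,\qquad|p-v|\le2\eta .
$$

The first and third relations imply $|p|\asymp\sqrt d+\eta$. Also $|p^\top Mp|\le Cd\zeta+2\eta(|v|+|p|)$.

Put $\hat p=p/|p|$ and $\vartheta=\eta/(\sqrt d+\eta)$. For large $d$ we have $\vartheta\ge A_0\zeta/2$, and so

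$$
-\hat p_1\asymp\vartheta,\qquad-\hat x^\top M\hat p\asymp\vartheta,\qquad|\hat x_1|\lesssim\vartheta/A_0,\qquad|\hat x^\top M\hat x|+|\hat p^\top M\hat p|\lesssim\vartheta .
$$

Since $J=|x||p|(\hat p\hat x^\top-\hat x\hat p^\top)$, expanding $Q$ gives

$$
\frac{Q}{(|x||p|)^3}=(\hat p_1^2-\hat x_1^2)\,\hat x^\top M\hat p+\hat x_1\hat p_1\big(\hat x^\top M\hat x-\hat p^\top M\hat p\big)\le-c\vartheta^3+\frac{C\vartheta^3}{A_0}<0
$$

for large $A_0$. Thus $\nu$ has mass at most $2d^{-2}$. The target is symmetric in $x_2$, so $\phi=\operatorname{sign}(x_2)$ satisfies (17).

**Smaller steps are slow or resonant ($\eta<A_0\sqrt\ell$).** From now on $A_0$ is fixed. Write $x=(t,y)$ and $w=(w_1,\bar w)$ in $\mathbb R\times\mathbb R^{d-1}$. For a frequency $\omega\in[1,\sqrt{d-1}]$ chosen below, put $s=\omega^2/(d-1)$ and

$$
K=\{F\le1\},\qquad F(t,y)=|y|^2+st^2+(|t|-1)_+^4,\qquad U(x)=\tfrac12|x|^2 .
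$$

The function $F$ is convex and $C^2$. On $K$ we have $|x|\le\sqrt5$ and $\|\nabla^2F\|_{\rm op}\le14$. On $\partial K$, convexity gives $x\cdot\nabla F\ge1$, so $|\nabla F|\ge1/3$. The curvatures are therefore at most $42$.

*Step 1: A typical event.* Let $\mu_0=\mathrm{Unif}(K)\otimes\gamma$, which is invariant under the flow. The probability density $\pi(x)\gamma(w+\eta x/2)$ dominates $\nu$. Relative to $\mu_0$, it has second moment at most $Ce^{5\eta^2/4}\le Cd^{2A_0^2}$. By Cauchy–Schwarz, for any event $\mathcal B$,

$$
\mu_0(\mathcal B)\le d^{-2A_0^2-2}\quad\Longrightarrow\quad\nu(\mathcal B)\lesssim1/d. \tag{18}
$$

Under $\mu_0$, the density of $t$ is proportional to $(1-st^2-(|t|-1)_+^4)_+^{(d-1)/2}$. This expression is at most $e^{-\omega^2t^2/2}$, and it is at least $1/2$ for $|t|\le1/\omega$. Hence the density of $t$ is at most $\omega e^{-\omega^2t^2/2}$. Given $t$, the vector $y$ is uniform in a ball.

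It follows that there are universal $C_1,C_2$ such that, whenever $\omega\ge\omega_0:=2C_1\sqrt\ell$, the set $\mathcal G$ defined by

$$
\omega|t|\le C_1\sqrt\ell,\qquad1-|y|^2\le\frac{C_2\ell}d,\qquad|w_1|+|y\cdot\bar w|\le C_2\sqrt\ell,\qquad\big||\bar w|^2-(d-1)\big|\le C_2\sqrt{d\ell}
$$

satisfies $\mu_0(\mathcal G^c)\le d^{-4A_0^2-10}$. On $\mathcal G$ we have $|t|\le1/2$. Put

$$
Y=(d+|w|^2)\int_0^\eta\mathbf 1_{\mathcal G^c}\circ\Phi_\tau\,d\tau .
$$

Invariance and Cauchy–Schwarz give $\int Y\,d\mu_0\lesssim\eta\,d^{-2A_0^2-4}$. By Markov's inequality and (18), the event $\mathcal A=\mathcal G\cap\{Y\le1/d\}$ satisfies $\nu(\mathcal A^c)\lesssim1/d$.

A trajectory started in $\mathcal A$ travels a distance at most $Y\le1/d$ while outside $\mathcal G$. So it stays in $\{|t|<1\}$ up to time $\eta$, and all its reflections occur on the ellipsoid $|y|^2+st^2=1$.

*Step 2: An approximate harmonic oscillator.* Define

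$$
g(t,y)=t\Big(1-\frac s{s+2}|y|^2-\frac s3t^2\Big).
$$

Then $\nabla g\cdot(st,y)=st(1-|y|^2-st^2)$, so $\partial_ng=0$ on the ellipsoid. On $\mathcal A$, the function $z(\tau)=g(X_\tau)$ is therefore $C^1$ across reflections. Between reflections, $z''+\omega^2z=r\circ\Phi_\tau$, where

$$
r=-2stw_1^2-\frac{4s}{s+2}w_1(y\cdot\bar w)-\frac{2st}{s+2}\big(|\bar w|^2-(d-1)\big)+\omega^2t\Big(\frac s{s+2}(1-|y|^2)-\frac s3t^2\Big).
$$

Recall that $s\asymp\omega^2/d\le\omega/\sqrt d$. On $\mathcal G$, the first and last terms are $O(\omega\ell^{3/2}/d)$, and the middle two are $O(\omega\ell/\sqrt d)$. Everywhere, $|r|\lesssim d+|w|^2$. On $\mathcal G$ we also have $\omega|z(0)|+|z'(0)|\lesssim\sqrt\ell$.

Variation of constants gives

$$
z(\eta)=z(0)\cos\omega\eta+\frac{z'(0)}\omega\sin\omega\eta+\frac1\omega\int_0^\eta\sin\big(\omega(\eta-\tau)\big)\,r\circ\Phi_\tau\,d\tau .
$$

Hence, on $\mathcal A$,

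$$
\omega\,|g(x')-g(x)|\lesssim\sqrt\ell\,\big|e^{i\omega\eta}-1\big|+\frac{\omega\eta\,\ell}{\sqrt d}+\frac1d. \tag{19}
$$

*Step 3: The choice of frequency.* If $\eta<30/\sqrt d$, take $\omega=\omega_0$, so that $\omega\eta\lesssim\sqrt{\ell/d}$. Otherwise, take the least $\omega\ge\omega_0$ with $e^{i\omega\eta}=1$. Then $\omega\le\omega_0+7/\eta\le\sqrt{d-1}$ and $\omega\eta\lesssim\ell$. In both cases, the right side of (19) is $O(\ell^2/\sqrt d)$.

Let $\phi$ be $C_3\omega g$ truncated to $[-1,1]$. It is odd in $t$, so it has mean zero. On $K$ we have $|g|\ge2|t|/3$, and under $\pi$ the density of $t$ is $O(\omega)$. A large universal $C_3$ therefore gives $\pi(|\phi|=1)\ge3/4$. Finally,

$$
\mathcal E(\phi)\lesssim\ell^4/d+\nu(\mathcal A^c)\lesssim\ell^4/d .
$$

This proves (17). $\square$

### B.4. Proof of Corollary 5.1

*Geometry.* The distance from $B$ to $V_{r,u}$ is $|S(B)-I|$. For symmetric $Z$, the map $(\Gamma,Z)\mapsto\Gamma(I+Z)$ is a diffeomorphism from $V_{r,u}\times\{|Z|<1\}$ onto the set of matrices at distance less than one from $V_{r,u}$. The set $K$ corresponds to $|Z|\le1/2$, and it is connected because $r>u$.

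Its boundary is $\{|Z|=1/2\}$, with outward normal $2\Gamma Z$. In these coordinates the normal map is $(\Gamma,Z,s)\mapsto(\Gamma,(1+2s)Z)$. For $|s|<1/2$ it is a diffeomorphism onto $\{0<|Z|<1\}$, which is the open $1/2$-neighborhood of $\partial K$. So (B1) holds with $\rho=1/2$.

*Gradient bound.* Differentiating $B=\Gamma S$ gives $\dot B=\dot\Gamma S+\Gamma\dot S$, where $\Gamma^\top\dot\Gamma$ is skew-symmetric and $\frac12I\preceq S\preceq\frac32I$. Hence

$$
\operatorname{tr}(\dot\Gamma^\top\dot B)\ge\tfrac12|\dot\Gamma|^2,\qquad|\dot B|^2\le4\big(|\dot\Gamma|^2+|\dot S|^2\big). \tag{20}
$$

The first inequality gives $|\dot\Gamma|\le2|\dot B|$, and therefore $|\nabla U|\le2G_V$.

*Poincaré constant.* The polar Jacobian is $dB\propto\det(S^2)^{(r-u-1)/2}\,d(S^2)\,d\Gamma$ (Jauch et al., 2021). In terms of $S$ and its eigenvalues $s_i$,

$$
dB\ \propto\ \det(S)^{r-u}\prod_{i<j}(s_i+s_j)\,dS\,d\Gamma .
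$$

Under $\pi$, the factors $\Gamma$ and $S$ are thus independent, and $\Gamma\sim\pi_V$.

The product $\prod_{i<j}(s_i+s_j)$ is the determinant of $\Omega\mapsto S\Omega+\Omega S$ on skew-symmetric matrices. This operator is positive definite and linear in $S$, so the density of $S$ is log-concave. It is supported on a ball of diameter one, so its Poincaré constant is at most one. Tensorization and the second inequality in (20) allow $C_{\rm P}=4(1+C_V)$.

The mixing bound now follows from (3) with $d=ru$, since the map $B\mapsto\Gamma(B)$ cannot increase total variation distance. $\square$
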